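# AirProj: The Exact Cost of Waveform Peak Constraints in Unbiased Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, the power amplifier sees a continuous-time waveform, whose peaks are not controlled by clipping the symbols. Jang, Lyu, and Yang recently showed that symbol-wise clipping can be debiased exactly, and asked for the best such strategy at near-linear cost. We determine the optimum for every symmetric convex waveform constraint and every signal-to-noise ratio (SNR). This includes strictly band-limited OFDM with a continuous-time peak limit.

If $d$-dimensional updates are sent over $m\le d$ real channel uses, the least worst-case variance of an unbiased linear receiver is $(1+o(1))\,d/(m\kappa)-1$, where $\kappa$ is given by an optimization over a *single* symbol. An exactly unbiased transceiver, AirProj, approaches this limit at cost $O(d\log d)$. For many devices with independent Gaussian updates, the same $\kappa$ gives the exact limit over all receivers, linear or not.

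The key is a new Gaussian inequality: the mean squared distance from a Gaussian vector to an intersection of symmetric convex sets is at most the sum of its mean squared distances to the sets. Its dual form, for Minkowski sums, shows that coding across symbols cannot help. For OFDM, we obtain bounds that are uniform in the number of subcarriers, and the high-SNR law through its constant term.

## I. Introduction

Over-the-air computation lets the edge devices (EDs) of a federated learning system transmit at once, so that the parameter server (PS) receives the sum of their updates. The signals are analog and have high peaks. Removing the peaks biases the aggregate, while backing off the amplifier wastes SNR.

Jang, Lyu, and Yang [1] removed the bias for a constraint on individual symbols. Their scheme, AirGC-CD, makes each symbol Gaussian, clips it, and divides by the Bussgang gain. They tune the clipping level within this design.

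Two issues remain. First, a physical transmitter must respect the peak limit *between* the samples, without leaving its band. The feasible set is then a curved convex body rather than a cube. Second, tuning one design does not say what other designs could achieve. This paper addresses both.

**Table I. Comparison with earlier peak-reduction schemes.**

| Scheme | Constraint | Exactly unbiased | Compression | Matching converse |
|---|---|---|---|---|
| Clipping and filtering [2], [3] | Waveform | No | No | No |
| Convex peak reduction [4] | Waveform | No | No | No |
| Kashin representations [5], [6] | Samples | Yes | No | No |
| AirGC-CD [1] | Samples | Yes | Yes | No |
| **AirProj** | Any symmetric convex set | Yes | Yes | Yes |

### A. Related Work and Research Challenges

*C1) Limiters that act on the whole waveform.* Clipping and filtering [3] and convex optimization [4] couple all the samples of a symbol. The Gaussian marginals of [1] do not determine the mean of such a map. A uniform random rotation does determine it, as used in DRIVE [7], but costs $O(d^2)$. Hadamard-based substitutes are approximate [8]. There is also the problem of peak regrowth: removing one peak in band creates others, so the total distortion is hard to bound.

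*C2) A converse over all encoders and decoders.* Lower bounds for over-the-air estimation and optimization are studied under average power constraints in [9], [10], and peak-limited encoders for one channel use in [11]. Sharp limits for linear decoders are known when the encoder is a linear map followed by a scalar nonlinearity [12]. A general encoder can do more, because it can use one symbol to cancel the distortion of another. A converse must exclude any gain from this.

*Research question.* We extend the question of [1] as follows.

> **RQ: Under the true waveform constraint, what is the least variance of an exactly unbiased aggregate, and can it be reached at near-linear cost?**

### B. Contributions

- **A Gaussian inequality.** Theorem 1 is an analogue, for squared distances, of Royen's correlation inequality [13]. To our knowledge it is new. One form bounds peak regrowth, and its dual gives the converse.
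- **The optimal variance.** Theorems 2 and 3 determine the optimum for all symmetric convex constraints and all SNRs. The proposed transceiver approaches it in $O(d\log d)$ operations.
- **Arbitrary receivers.** Theorem 4 gives the exact many-device limit with no restriction on the receiver.
- **Continuous-time OFDM.** Theorem 5 identifies the price of controlling the waveform between its samples.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $g$ is standard Gaussian, with dimension given by the context. A set is symmetric if it equals its negative. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. The letter $C$ denotes absolute constants.

## II. System Model

*Learning modeling.* In each round, ED $k\in\{1,\dots,K\}$ holds an update $w_k\in\mathbb R^d$. The PS estimates $\bar w=\frac1K\sum_kw_k$.

*Channel modeling.* A round has $L$ symbols of real dimension $n$, so it takes $m=nL\le d$ real channel uses. We assume equal channel gains. After dividing by $K$, the PS receives
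$$y=\bar x+\sigma\zeta,\qquad \bar x=\frac1K\sum_kx_k,\qquad \zeta\sim\mathcal N(0,I_m).\tag{1}$$

*Waveform constraint.* Each symbol must lie in a compact, convex, symmetric set $\mathcal C\subset\mathbb R^n$ with $\mathcal C\ne\{0\}$. Thus $x_k\in\mathcal C^L$. We put $\mathsf{SNR}=\max_{s\in\mathcal C}\|s\|^2/(n\sigma^2)$.

The constraint of [1] is an interval. OFDM with $N$ subcarriers and a continuous-time peak limit has $n=2N$ and
$$\mathcal C_N=\Big\{s\in\mathbb C^N:\ \max_{t\in\mathbb R}|p_s(t)|\le1\Big\},\qquad p_s(t)=\frac1{\sqrt N}\sum_{j=0}^{N-1}s_je^{2\pi \mathrm i jt/N}.\tag{2}$$
Here $\mathsf{SNR}=1/(2\sigma^2)$. Per-symbol energy limits, spectral masks, per-antenna limits, and their intersections also fit the model.

*Performance measure.* A *linear-receiver scheme* outputs $\hat w=cBy$. The matrix $B\in\mathbb R^{d\times m}$ depends on a shared random seed. The signals $x_k\in\mathcal C^L$ and the scale $c\ge0$ may depend arbitrarily on the seed, on private randomness, and on all the updates, but not on $\zeta$. This class contains AirGC-CD with its power control.

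The scheme is *unbiased* if $\mathbb E\hat w=\bar w$ for all updates. Its worst-case variance is
$$\mathsf{MSE}=\sup_{\max_k\|w_k\|\le1}\mathbb E\|\hat w-\bar w\|^2.$$
Let $\mathsf{MSE}^\star$ be the infimum over unbiased linear-receiver schemes. We will express it through the *efficiency*
$$\boxed{\ \kappa=1-\frac1n\min_{A\in\mathbb R^{n\times n}}\Big\{\mathbb E\operatorname{dist}^2(g,A\mathcal C)+\sigma^2\|A\|_F^2\Big\}.\ }\tag{3}$$
The objective is continuous, coercive, and positive, so the minimum is attained and $\kappa<1$. Taking $A$ to be a small multiple of the identity shows that $\kappa>0$.

## III. Proposed Method: AirProj

A fast transform equalizes the energy of short blocks, and a uniform rotation is applied inside each block. The first step uses iterated sign flips and Fourier transforms, as in [14]. The second uses the symmetry argument of [7].

### A. Encoding: Block-Rotation Precoding

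Fix a block length $b$ divisible by $2n$. Pad each update with zeros to length $\bar d=ab$, where $a=\lceil d/b\rceil$, and view it as an $a\times(b/2)$ complex array. Apply
$$U=F_{\rm c}S_3FS_2FS_1 .$$
Here $F$ is the unitary DFT of length $\bar d/2$, and $F_{\rm c}$ applies the unitary DFT of length $a$ to each column. The matrices $S_i$ multiply the complex entries by independent shared signs.

Let $z_{k,1},\dots,z_{k,a}\in\mathbb R^b$ be the rows of $Uw_k$, and put $r=\max_{k,j}\|z_{k,j}\|$.

**Lemma 1 (Block norms).** *If $K\le d$, $\ln d\le b\le\sqrt d$, and $\max_k\|w_k\|\le1$, then*
$$a\,\mathbb Er^2\le1+C\sqrt{\ln d/b}.$$
The proof is in Appendix B.

Draw a shared Haar matrix $O\in\mathrm O(b)$ and form the vectors $\sqrt b\,Oz_{k,j}/\|z_{k,j}\|$. Cut them into pieces of length $n$. Of the $\bar d/n$ positions, select a shared uniformly random subset $\Omega$ of size $L$.

### B. Limiting and Power Control

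The limiter is a pair $(A,q)$, where $A\in\mathbb R^{n\times n}$ and $q:\mathbb R^n\to\mathcal C$ is measurable. As in [1], each ED reports one scalar, here its largest block norm, and the PS returns $r$. For each selected piece $v$ from row $j$, ED $k$ sends the symbol
$$\frac{\|z_{k,j}\|}{r}\,q(v)\in\mathcal C,\tag{4}$$
or zero if $z_{k,j}=0$.

In the *optimal pair*, $A$ is a minimizer in (3), and $q(v)$ is the least-norm minimizer of $\|v-As\|$ over $s\in\mathcal C$. Then $Aq(v)$ is the Euclidean projection of $v$ onto $A\mathcal C$.

### C. Decoding

Let $v_0$ be the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt b$ in $\mathbb R^b$. The gain
$$\alpha=\tfrac1n\,\mathbb E\langle v_0,Aq(v_0)\rangle$$
does not depend on the updates. The decoder proceeds as follows.

1. Multiply each received symbol by $A$ and return it to its position in $\Omega$, with zeros elsewhere.
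2. Apply $O^\top$ to each row, and then apply $U^\top$.
3. Multiply by $\bar d\,r/(m\alpha\sqrt b)$ and remove the padding.

Encoding and decoding cost $O(d\log d+mb+b^3)$ operations. Each ED also evaluates $q$ once per symbol, which for the optimal pair is a convex program of dimension $n$.

## IV. Theoretical Analysis

### A. A Gaussian Inequality

For a function $f$ on a Euclidean space, and a compact set $\mathcal S$ in that space, define
$$\mathcal E(f)=\mathbb E\min_z\Big\{\tfrac12\|g-z\|^2+f(z)\Big\},$$
$$\Phi(\mathcal S)=\mathbb E\max_{z\in\mathcal S}\big\{2\langle g,z\rangle-\|z\|^2\big\}=\mathbb E\|g\|^2-\mathbb E\operatorname{dist}^2(g,\mathcal S).$$
The quantity $\Phi(\mathcal S)$ is the Gaussian energy that $\mathcal S$ captures. It is unchanged by linear isometric embeddings.

**Theorem 1 (Gaussian subadditivity).** *Let $f_1,f_2$ be even, convex, lower semicontinuous functions with values in $[0,\infty]$ and $f_i(0)=0$. Then*
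$$\mathcal E(f_1+f_2)\le\mathcal E(f_1)+\mathcal E(f_2).\tag{5}$$
*In particular, finitely many nonempty, closed, convex, symmetric sets satisfy*
$$\mathbb E\operatorname{dist}^2\Big(g,\bigcap_i\mathcal S_i\Big)\le\sum_i\mathbb E\operatorname{dist}^2(g,\mathcal S_i).\tag{6}$$
*If they are compact, their Minkowski sum satisfies*
$$\Phi\Big(\sum_i\mathcal S_i\Big)\le\sum_i\Phi(\mathcal S_i).\tag{7}$$
The proof is in Appendix A.

Symmetry is essential. Two half-planes through the origin each have mean squared distance $1/2$, but if they meet in a thin wedge, its mean squared distance is nearly $3/2$. For quadratic $f_i$, inequality (5) is a case of Rotfel'd's trace inequality [15].

The proof interpolates between equal and independent Gaussian vectors, as in work on the correlation inequality [13], [16]. A covariance identity from [17] expresses the derivative through the Hessians at *two* correlated points. The new step is that the resulting expression has a fixed sign for every pair of Hessians, which follows from the next lemma.

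**Lemma 2 (Involutions).** *Let $T$ be a real matrix, not necessarily symmetric, with $T^2=I$. Let $P,P'$ be the orthogonal projections onto two $T$-invariant subspaces. Then*
$$\|T(P-P')\|_F\ge\|P-P'\|_F.$$
The proof is in Appendix A.

### B. Aggregation Bias and Variance

**Theorem 2 (Achievability).** *For every pair $(A,q)$ with $\alpha>0$, AirProj is exactly unbiased. For the optimal pair, if $K\le d$ and $\ln d\le b\le\sqrt d$, then*
$$1+\mathsf{MSE}\le\frac{d}{m\big(\kappa-C\sqrt{\ln d/b}\big)}\tag{8}$$
*whenever the denominator is positive.*

The proof is in Appendix B. Unbiasedness does not require an accurate solution of the convex program. Any feasible limiter with positive gain will do, such as clipping and filtering followed by a rescaling into $\mathcal C$.

### C. The Optimal Variance

Write a decoder as $B=[B_1,\dots,B_L]$, with one block per symbol. Its set of noiseless outputs is the Minkowski sum $B\mathcal C^L=\sum_iB_i\mathcal C$. Each block factors as $B_i=V_iA_i$, where $V_i$ is an isometry and $A_i$ is $n\times n$. By (3),
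$$\Phi(B_i\mathcal C)=\Phi(A_i\mathcal C)\le n\kappa+\sigma^2\|B_i\|_F^2.$$
Inequality (7) therefore gives
$$\Phi(B\mathcal C^L)\le m\kappa+\sigma^2\|B\|_F^2\qquad\text{for every }B\in\mathbb R^{d\times m}.\tag{9}$$
Thus the symbols do best when they are decoded into orthogonal subspaces. Accounting for the adaptive scale $c$ gives the converse.

**Theorem 3 (Converse).** *Let $J=1+\lceil m\ln(1+m\,\mathsf{SNR})\rceil$. For every $K$,*
$$1+\mathsf{MSE}^\star\ge\frac{d}{(1+1/m)^2\big(\sqrt{m\kappa}+\sqrt{2\ln(eJ)}\big)^2}.\tag{10}$$
The proof is in Appendix C.

**Corollary 1 (Optimal variance).** *Fix $\mathcal C$ and $\sigma$. As $m\to\infty$, uniformly in $d\ge m$ and $K\le d$,*
$$\mathsf{MSE}^\star=(1+o(1))\frac{d}{m\kappa}-1.$$
*For each fixed $\varepsilon>0$ and all large $m$, AirProj attains $(1+\varepsilon)\mathsf{MSE}^\star$ with $O(d\log d)$ operations and $L$ evaluations of $q$.*

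*Proof.* Combine (10) with (8) for $b$ of order $\ln^2d$. For the second claim, take $b$ to be a large constant multiple of $\ln d$, and use $d/(m\kappa)\ge1/\kappa>1$. ∎

### D. Arbitrary Receivers

The efficiency (3) also governs a problem in which neither linearity nor unbiasedness is imposed. The SNR normalization here is that of [1].

**Theorem 4 (Many devices).** *Fix $\mathcal C$, $\sigma$, and $d\ge m=nL$. Let the $w_k$ be independent $\mathcal N(0,I_d)$ vectors. ED $k$ sends $x_k(w_k)\in\mathcal C^L$, and the PS observes $\sum_kx_k+\sqrt K\sigma\zeta$. Let $\mathsf{MMSE}_K$ be the infimum of $\mathbb E\|\hat w-\bar w\|^2$ over all encoders and receivers. Then*
$$\lim_{K\to\infty}K\cdot\mathsf{MMSE}_K=d-m\kappa.$$
The proof is in Appendix D. This identity is exact in $d$ and $m$.

### E. Convergence

Suppose that each ED takes one local step of size $\eta$. Let the global loss $\mathcal L$ be $\beta$-smooth, with initial optimality gap $\Delta_0$. Let the local stochastic gradients be unbiased, with norm at most $G$. Under AirProj, smoothness and unbiasedness give
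$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\eta\,\mathbb E\|\nabla\mathcal L_t\|^2+\tfrac\beta2\eta^2G^2(1+\mathsf{MSE}).$$
Summing over $T$ rounds and optimizing $\eta$ bounds the average squared gradient by $G\sqrt{2\beta\Delta_0(1+\mathsf{MSE})/T}$. There is no bias floor. Compression, noise, and the waveform constraint enter asymptotically through the single factor $d/(m\kappa)$.

## V. Results for Practical Waveforms

### A. Sampled Constraints

For $\mathcal C=[-1,1]$, the projection is ordinary clipping. Differentiating (3) gives $\kappa=\operatorname{erf}(\gamma/\sqrt2)$, where $\gamma$ solves $\mathbb E(|g|-\gamma)_+=\gamma/\mathsf{SNR}$.

For complex samples, let
$$D(\gamma)=\int_\gamma^\infty(x-\gamma)^2\,2xe^{-x^2}dx=e^{-\gamma^2}-\sqrt\pi\,\gamma\operatorname{erfc}(\gamma)$$
be the distortion from clipping one unit-power complex Gaussian at amplitude $\gamma$. Suppose that $\mathcal C\subset\mathbb C^N$ is defined by $MN$ constraints $|e_j^*s|\le1$, with arbitrary unit vectors $e_j$. Applying (6) with $A=\sqrt2\gamma I$ gives
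$$1-\kappa\le M\,D(\gamma)+2\sigma^2\gamma^2.\tag{11}$$
Thus, whatever the waveform, removing all the peaks jointly costs no more on average than the sum of the separate clipping distortions. Peak regrowth adds nothing to this bound.

### B. Continuous-Time OFDM

Let $\kappa_N$ be the efficiency of $\mathcal C_N$. The case $N=1$ is a constraint on individual complex samples.

**Theorem 5 (OFDM).** *Write $\rho=\mathsf{SNR}$.*

*(i) For every $N$ and $\rho$,*
$$\min_{\gamma}\Big\{D(\gamma)+\frac{\gamma^2}{\rho}\Big\}=1-\kappa_1\le1-\kappa_N\le\inf_{\gamma,\;M\in\{2,3,\dots\}}\Big\{MD(\gamma)+\frac{\gamma^2}{\rho\cos^2\frac{\pi}{2M}}\Big\}.$$
*Consequently, $\rho(1-\kappa_N)=\ln\rho+O(\ln\ln\rho)$ as $\rho\to\infty$, uniformly in $N$.*

*(ii) As $\rho\to\infty$,*
$$\rho(1-\kappa_1)=\ln\rho-\ln\ln\rho+1-\ln2+o(1),$$
*whereas for each fixed $N\ge2$,*
$$\rho(1-\kappa_N)=\ln\rho-\tfrac12\ln\ln\rho+1+\tfrac12\ln\frac{\pi(1-N^{-2})}{12}+o(1).$$
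The proof is in Appendix E.

Backing off to the peak of a Gaussian OFDM symbol costs a factor of about $\ln N$ in power [18]. Part (i) shows that the optimal loss stays bounded as $N$ grows. At 20 dB, the choice $M=5$, $\gamma=2$ and the lower bound together give $0.94\le\kappa_N\le0.97$ for every $N$.

By part (ii), controlling the waveform between its samples adds
$$\tfrac12\ln\!\big(\tfrac\pi3(1-N^{-2})\ln\rho\big)+o(1)$$
to $\rho(1-\kappa)$. No precoder or limiter avoids this term.

## VI. Conclusion

For every symmetric convex waveform constraint, the best unbiased linear aggregation is determined by the single-symbol problem (3). It is approached by rotating the update and projecting each symbol, with exact unbiasedness and near-linear cost. One Gaussian inequality supplies both the converse and the control of peak regrowth.

Several questions are not settled here. We assume equal channel gains and $m\le d$; with more channel uses, the symbols cannot all be decoded into orthogonal subspaces. For worst-case updates, the converse covers linear receivers only. Finally, we have no closed form for the minimizer in (3) for OFDM at finite SNR.

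## Appendix A: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Put $Q=I-P$, $Q'=I-P'$, and $\Delta=P-P'$. Then
$$\Delta P=Q'P,\qquad\Delta Q=-P'Q,\qquad\Delta P'=-QP',\qquad\Delta Q'=PQ'.$$
Splitting the domain once by $P+Q=I$ and once by $P'+Q'=I$ gives
$$2\|T\Delta\|_F^2=\big(\|TQ'P\|_F^2+\|TPQ'\|_F^2\big)+\big(\|TQP'\|_F^2+\|TP'Q\|_F^2\big).$$
Invariance means that $PTP=TP$ and $Q'TQ'=Q'T$. Since $\|Y\|_F^2+\|Z\|_F^2\ge2\operatorname{tr}(YZ)$, the first bracket is at least
$$2\operatorname{tr}(TQ'P\,TPQ')=2\operatorname{tr}(Q'TQ'\,PTP)=2\operatorname{tr}(Q'T^2P)=2\operatorname{tr}(Q'P).$$
Likewise, the second is at least $2\operatorname{tr}(QP')$. Finally, $\operatorname{tr}(Q'P)+\operatorname{tr}(QP')=\operatorname{tr}\Delta^2$. ∎

*A trace inequality.* Let
$$X=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\Sigma=\Sigma_\theta=I+\theta X,$$
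with $0<\theta<1$. Let $H,H'$ be positive semidefinite and block diagonal. Put $R=(\Sigma+H)^{-1}$ and $R'=(\Sigma+H')^{-1}$. We claim that
$$\operatorname{tr}\big[X(R+R'-R\Sigma R'-R'\Sigma R)\big]\le0.\tag{12}$$
Define
$$V=\begin{pmatrix}\Sigma^{1/2}\\H^{1/2}\\0\end{pmatrix},\qquad V'=\begin{pmatrix}\Sigma^{1/2}\\0\\H'^{1/2}\end{pmatrix},\qquad T=(\Sigma^{1/2}Z\Sigma^{-1/2})\oplus Z\oplus Z.$$
Since $Z$ commutes with $H$ and $H'$, we have $T^2=I$, $TV=VZ$, and $TV'=V'Z$. So the ranges of $V$ and $V'$ are $T$-invariant. Their orthogonal projections are $P=VRV^\top$ and $P'=V'R'V'^\top$.

Because $V^\top V'=\Sigma$, the first diagonal block of $(P-P')^2$ is
$$\Sigma^{1/2}(R+R'-R\Sigma R'-R'\Sigma R)\Sigma^{1/2}.$$
Because $Z\Sigma Z=\Sigma-2\theta X$,
$$T^\top T-I=(-2\theta\,\Sigma^{-1/2}X\Sigma^{-1/2})\oplus0\oplus0.$$
Lemma 2 says that $\operatorname{tr}[(T^\top T-I)(P-P')^2]\ge0$. This is (12).

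*Dual formulation.* Let $u_i=f_i^*$ be the convex conjugates, which satisfy the same hypotheses as the $f_i$. For $s=(s_1,s_2)$, put $u(s)=u_1(s_1)+u_2(s_2)$. For $0\le\theta\le1$, define
$$\Psi_\theta(h)=\sup_s\big\{\langle h,s\rangle-\tfrac12s^\top\Sigma_\theta s-u(s)\big\},\qquad\varphi(\theta)=\mathbb E\,\Psi_\theta(\Sigma_\theta^{1/2}g).$$
For a proper convex function $v$, conjugacy [19, Thm. 16.4] gives
$$\sup_s\{\langle h,s\rangle-\tfrac12\|s\|^2-v(s)\}=\min_z\{\tfrac12\|h-z\|^2+v^*(z)\}.$$
Hence $\varphi(0)=\mathcal E(f_1)+\mathcal E(f_2)$.

At $\theta=1$, the two halves of $h=\Sigma_1^{1/2}g$ are the same standard Gaussian vector, and $s^\top\Sigma_1s=\|s_1+s_2\|^2$. The infimal convolution of $u_1$ and $u_2$ has conjugate $f_1+f_2$. Hence $\varphi(1)=\mathcal E(f_1+f_2)$. We must show that $\varphi(1)\le\varphi(0)$.

*The smooth case.* Suppose first that the $u_i$ are finite, smooth, even, and convex. For $\theta<1$, the maximizer $s(h)$ is unique and odd. By the implicit function theorem it is smooth, with
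$$\nabla\Psi_\theta=s,\qquad\nabla^2\Psi_\theta=R(h):=\big(\Sigma+\nabla^2u(s(h))\big)^{-1},\qquad\partial_\theta\Psi_\theta=-\tfrac12s^\top Xs.$$
The bound $0\preceq R\preceq\Sigma^{-1}$ justifies differentiation under the expectation. Gaussian integration by parts gives
$$\varphi'(\theta)=\tfrac12\operatorname{tr}\big[X\,(\mathbb ER(h)-\mathbb E\,ss^\top)\big],\qquad h\sim\mathcal N(0,\Sigma).$$

Let $h'$ be an independent copy of $h$, and put $h_t=th+\sqrt{1-t^2}\,h'$. For smooth Lipschitz functions $\chi_1,\chi_2$, the covariance identity [17] states that
$$\operatorname{Cov}(\chi_1(h),\chi_2(h))=\int_0^1\mathbb E\big[\nabla\chi_1(h)^\top\Sigma\,\nabla\chi_2(h_t)\big]dt.$$
Since $s$ is odd, $\mathbb Es=0$. Writing $R=R(h)$ and $R_t=R(h_t)$, we obtain $\mathbb E\,ss^\top=\int_0^1\mathbb E[R\Sigma R_t]\,dt$. The pair $(h,h_t)$ is exchangeable, so
$$\varphi'(\theta)=\frac14\int_0^1\mathbb E\operatorname{tr}\big[X(R+R_t-R\Sigma R_t-R_t\Sigma R)\big]dt.$$
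The Hessian of $u$ is block diagonal, so (12) gives $\varphi'\le0$ on $(0,1)$.

The function $\varphi$ is continuous at $0$. Its integrand is bounded below by $-u(0)$ and is lower semicontinuous in $\theta$, being a supremum of continuous functions. Fatou's lemma gives $\varphi(1)\le\liminf_{\theta\uparrow1}\varphi(\theta)\le\varphi(0)$.

*The general case.* Convolution with an even mollifier approximates a Lipschitz, even, convex function uniformly. So the inequality holds for such functions.

In general, the Lipschitz functions $u_i^{(j)}(s)=\inf_z\{u_i(z)+j\|s-z\|\}$ increase to $u_i$. With $\varphi_j$ defined from them,
$$\varphi(1)\le\varphi_j(1)\le\varphi_j(0).$$
At $\theta=0$, all maximizers lie in the compact ball $\|s\|\le2\|h\|$. The objectives are continuous and decrease in $j$, so their maxima converge to $\Psi_0(h)$. These maxima lie in $[0,\|h\|^2/2]$. Dominated convergence gives $\varphi_j(0)\to\varphi(0)$, which proves (5).

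*Consequences.* If $f$ is $0$ on $\mathcal S$ and $\infty$ elsewhere, then $2\mathcal E(f)=\mathbb E\operatorname{dist}^2(g,\mathcal S)$. Adding such functions intersects the sets. If $f$ is the support function of $\mathcal S$, then $2\mathcal E(f)=\Phi(\mathcal S)$. Adding support functions gives the Minkowski sum. Induction now yields (6) and (7). ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For a linear map $Y$ and a vector $\epsilon$ of independent signs, convex concentration [20, Thm. 6.10] gives
$$\mathbb P\big(\|Y\epsilon\|>\|Y\|_F+t\|Y\|\big)\le e^{-t^2/8}.$$
Take $t=\sqrt{40\ln d}$. We apply this to the three stages of $U$, conditioning each time on the earlier signs.

1. For one entry after $FS_1$, we have $\|Y\|\le\|Y\|_F\le\sqrt{2/\bar d}$. Its modulus is therefore at most $\lambda=(1+t)\sqrt{2/\bar d}$.
2. For one column after $FS_2$, we have $\|Y\|_F\le\sqrt{2/b}$ and $\|Y\|\le\lambda$. Its norm is at most $\sqrt{2/b}+t\lambda\le C/\sqrt b$, because $b\le\sqrt d$.
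3. For one row after $F_{\rm c}S_3$, we have $\|Y\|_F\le1/\sqrt a$. Its entries use disjoint sets of signs, so $\|Y\|\le C/\sqrt{ab}$. Its norm is at most $(1+Ct/\sqrt b)/\sqrt a$.

Over all EDs, one of these bounds fails with probability at most $3Kd\cdot d^{-5}\le3d^{-3}$. Since $ar^2\le d$ always and $b\ge\ln d$, the lemma follows. ∎

*Unbiasedness.* We work in the padded space, since removing the padding preserves unbiasedness and cannot increase the error. The factor $r$ in (4) cancels in the decoder. Thus
$$\hat w=\frac1K\sum_k\hat w_k+e,$$
where $\hat w_k$ depends only on $w_k$ and the seed, and $e$ is the decoded noise.

Let $\mathcal Q:\mathbb R^b\to\mathbb R^b$ apply $Aq$ to each piece. For a unit vector $z$, the vector $\mathbb E\,O^\top\mathcal Q(\sqrt b\,Oz)$ is fixed by every orthogonal map that fixes $z$. It is therefore parallel to $z$, and its inner product with $z$ is $\sqrt b\,\alpha$. Each piece is selected with probability $m/\bar d$. Hence $\mathbb E[\hat w_k\mid U]=w_k$. Also, $e$ has mean zero given the seed.

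*Variance.* Put $\omega=\frac1n\mathbb E\|Aq(v_0)\|^2$ and $\nu=\frac{\sigma^2}n\|A\|_F^2$. Different pieces are decoded into orthogonal subspaces, so
$$\mathbb E\|\hat w_k\|^2=\frac{\bar d}{m}\frac{\omega}{\alpha^2}\|w_k\|^2,\qquad\mathbb E\|e\|^2=\frac{\bar d}{m}\frac{\nu}{\alpha^2}\,a\,\mathbb Er^2.$$
Let $\delta=C\sqrt{\ln d/b}$ be the error term in Lemma 1, and put $S=\omega+(1+\delta)\nu$. By convexity of the squared norm,
$$1+\mathsf{MSE}\le\frac{\bar d}{m}\frac{S}{\alpha^2}.\tag{13}$$

*The optimal pair.* Since $\mathbb E\|v_0\|^2=n$, we have $2\alpha-\omega=1-\frac1n\mathbb E\operatorname{dist}^2(v_0,A\mathcal C)$.

Couple $v_0$ with $g$ by normalizing a standard Gaussian vector $\tilde g\in\mathbb R^b$. Then
$$\mathbb E\|v_0-g\|^2=\frac nb\,\mathbb E(\|\tilde g\|-\sqrt b)^2\le\frac{2n}b.$$
The distance to $A\mathcal C$ is 1-Lipschitz, and its $L^2$ norm is at most $\sqrt n$ under both laws. The two mean squared distances therefore differ by at most $n\sqrt{8/b}$.

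At the minimizer, $\nu\le1$. Hence $2\alpha-S\ge\kappa-\sqrt{8/b}-\delta$. When this is positive, $\alpha>0$. Using $\alpha^2/S\ge2\alpha-S$ and $\bar d\le d(1+1/b)$ in (13) proves (8). ∎

## Appendix C: Proof of Theorem 3

*Allowing an adaptive scale.* Fix $B\ne0$. For $x\in\mathcal C^L$, put
$$\Lambda(x)=\big(\|Bx\|^2+\sigma^2\|B\|_F^2\big)^{1/2},\qquad W_B(w)=\max_{x\in\mathcal C^L}\frac{\langle w,Bx\rangle}{\Lambda(x)}.$$
Let $t_j=\sigma\|B\|_F(1+1/m)^j$ for $0\le j<J$. Since $\|x\|^2\le m\sigma^2\,\mathsf{SNR}$ and $\ln(1+1/m)\ge1/(2m)$, we have $t_0\le\Lambda(x)\le t_{J-1}$. Define
$$G_j(w)=\frac1{t_j}\max\{\langle w,Bx\rangle:\ x\in\mathcal C^L,\ \Lambda(x)\le t_j\}.$$
Each $G_j$ is nonnegative and 1-Lipschitz, and $W_B\le(1+1/m)\max_jG_j$.

Apply (9) to $\lambda B/t_j$. It gives $2\lambda\,\mathbb EG_j(g)-\lambda^2\le m\kappa$ for all $\lambda\ge0$, so $\mathbb EG_j(g)\le\sqrt{m\kappa}$. Gaussian concentration then gives
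$$\mathbb P\big(\max_jG_j(g)>\sqrt{m\kappa}+t\big)\le Je^{-t^2/2}.$$
Integrating this tail and using Minkowski's inequality,
$$\mathbb EW_B(g)^2\le(1+1/m)^2\big(\sqrt{m\kappa}+\sqrt{2\ln(eJ)}\big)^2.\tag{14}$$
For $B=0$, set $W_B=0$.

*Choosing the updates.* Take an unbiased scheme with finite $\mathsf{MSE}$. Give every ED the same update $w$, uniform on the unit sphere and independent of the seed. By convexity, $\bar x\in\mathcal C^L$. Unbiasedness and the Cauchy–Schwarz inequality give
$$1=\mathbb E\big[c\langle w,B\bar x\rangle\big]\le\big(\mathbb E\,c^2\Lambda(\bar x)^2\big)^{1/2}\big(\mathbb EW_B(w)^2\big)^{1/2}.$$
Here $\mathbb E\,c^2\Lambda(\bar x)^2=\mathbb E\|\hat w\|^2\le1+\mathsf{MSE}$. By homogeneity, $\mathbb EW_B(w)^2=\mathbb EW_B(g)^2/d$. Now (14) gives (10). ∎

## Appendix D: Proof of Theorem 4

*Achievability.* Each ED applies the optimal limiter $q$ to the first $L$ pieces of its update. The PS divides by $K$, applies $A$ to each symbol, and pads with zeros. Since $q$ is odd, the errors of different EDs are independent and centered. The mean squared error, multiplied by $K$, is
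$$d-m+L\big(\mathbb E\operatorname{dist}^2(g,A\mathcal C)+\sigma^2\|A\|_F^2\big)=d-m\kappa.$$

*Converse.* We may reveal any encoder randomness to the PS and condition on it, so deterministic encoders suffice. Take any sequence of encoders, and put
$$S_K=\frac1{\sqrt K}\sum_kw_k,\qquad X_K=\frac1{\sqrt K}\sum_k(x_k-\mathbb Ex_k).$$
The problem is to estimate $S_K$ from $X_K+\sigma\zeta$.

Every subsequence has a further subsequence along which the covariance of $(S_K,X_K)$ converges. The $x_k$ are uniformly bounded, so Lindeberg's theorem gives a centered Gaussian limit $(S,X)$ along it.

We use the continuity of estimation error under Gaussian smoothing, as in [21]. Let $\phi_\sigma$ be the density of $\sigma\zeta$. The least mean squared error is
$$\int\Big(\mathbb E\big[\|S_K\|^2\phi_\sigma(y-X_K)\big]-\frac{\|\mathbb E[S_K\phi_\sigma(y-X_K)]\|^2}{\mathbb E\,\phi_\sigma(y-X_K)}\Big)dy.$$
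The integrand is nonnegative. It converges pointwise, because $S_K$ is standard Gaussian and so $\|S_K\|^2$ is uniformly integrable. By Fatou's lemma, the lower limit of the error is at least the least error for $(S,X)$.

That error is attained by a linear estimator $B$. It depends only on covariances, so it equals
$$\lim\frac1K\sum_k\mathbb E\|w_k-B(x_k-\mathbb Ex_k)\|^2+\sigma^2\|B\|_F^2.$$
Even and odd functions of $w_k$ are orthogonal. Each summand is therefore at least $\mathbb E\|w_k-B\tilde x_k\|^2$, where
$$\tilde x_k=\tfrac12\big(x_k(w_k)-x_k(-w_k)\big)\in\mathcal C^L.$$
This is at least $d-\Phi(B\mathcal C^L)$. By (9), the total is at least $d-m\kappa$. ∎

## Appendix E: Proof of Theorem 5

*Part (i).* For the disc $\mathcal C_1$, rotation invariance lets us take $A=\operatorname{diag}(a_1,a_2)$. Lagrange duality gives
$$\Phi(A\mathcal C_1)=\mathbb E\inf_{\lambda>0}\Big\{\lambda+\sum_{i=1}^2\frac{a_i^2g_i^2}{a_i^2+\lambda}\Big\}.$$
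This is concave and symmetric in $(a_1^2,a_2^2)$. Hence some $A=\sqrt2\gamma I$ is optimal, which gives the formula for $\kappa_1$.

The map $s\mapsto(p_s(0),\dots,p_s(N-1))$ is unitary and sends $\mathcal C_N$ into $\mathcal C_1^N$. Thus (9) gives $\kappa_N\le\kappa_1$.

For an integer $M\ge2$, the sampling inequality [22] states that
$$\max_t|p_s(t)|\le\frac{\max_{0\le j<MN}|p_s(j/M)|}{\cos(\pi/2M)}.$$
So $\mathcal C_N/\cos(\pi/2M)$ contains the set defined by the $MN$ sampled constraints. The upper bound follows as in (11).

As $\gamma\to\infty$, we have $D(\gamma)\sim e^{-\gamma^2}/(2\gamma^2)$. The minimizer for $N=1$ therefore has $\gamma^2\sim\ln\rho$. The identity
$$\min_x\{x+\Gamma e^{-x}\}=1+\ln\Gamma\tag{15}$$
then gives the expansion for $N=1$. Taking $\gamma^2=\ln\rho$ and $M=\lceil\gamma\rceil$ gives $\rho(1-\kappa_N)\le\ln\rho+O(1)$ for all $N$. This proves the uniform statement.

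*Geometry for part (ii).* Fix $N\ge2$ and put $n=2N$. We have $\mathcal C_N=\{s:\langle s,v\rangle\le1\text{ for all }v\in\mathcal M\}$, where
$$\mathcal M=\big\{N^{-1/2}\big(e^{\mathrm i(\phi+j\theta)}\big)_{j=0}^{N-1}:\ \phi,\theta\in[0,2\pi)\big\}.$$
This is an embedded torus in the unit sphere. Its metric has constant determinant $(N^2-1)/12$, so its area is $4\pi^2\sqrt{(N^2-1)/12}$. The average of $vv^\top$ over $\mathcal M$ is $I/n$.

We use tube coordinates [23]. Let $\mathcal M'$ be any surface in the sphere that is sufficiently $C^2$-close to $\mathcal M$. There is a constant $c_N$ such that
$$|\langle\xi,u'-u\rangle|\le c_N\|\xi\|\|u'-u\|^2$$
for all $u,u'\in\mathcal M'$ and all $\xi$ orthogonal to $u$ and to the tangent plane at $u$. Hence
$$\langle xu+\xi,u'\rangle\le x-(x/2-c_N\|\xi\|)\|u'-u\|^2.$$
Put $\tau=1/(4c_N)$. If $x>0$ and $\|\xi\|\le\tau x$, then $u$ is the unique maximizer of $\langle xu+\xi,\cdot\rangle$ on $\mathcal M'$. So $(u,x,\xi)\mapsto xu+\xi$ is injective on that region. Its Jacobian is $x^2(1+O(\|\xi\|/x))$.

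Let $\mu=\sqrt{2\ln\rho}$, and let $\mu_u=(1+o(1))\mu$ uniformly in $u$. On the region $\mathcal T=\{x>\mu_u,\ \|\xi\|\le\tau\mu_u\}$, integrating over $\xi$ and then $x$ gives
$$\mathbb E\big[(x-\mu_u)^2\,\mathbf 1_{g\in\mathcal T}\big]=\frac{2+o(1)}{(2\pi)^{3/2}\mu}\int_{\mathcal M'}e^{-\mu_u^2/2}\,du.\tag{16}$$
Define
$$\Gamma=\frac\rho n\cdot\frac{2\operatorname{area}(\mathcal M)}{(2\pi)^{3/2}\mu}=\frac{\rho}{\sqrt{\ln\rho}}\sqrt{\frac{\pi(1-N^{-2})}{12}}.$$
It remains to show that $\rho(1-\kappa_N)=1+\ln\Gamma+o(1)$.

*Upper bound.* Take $A=\mu_0I$ with $\mu_0^2=2\ln\Gamma$. If $g\notin\mu_0\mathcal C_N$, let $u$ maximize $\langle g,\cdot\rangle$ on $\mathcal M$. Then $g=xu+\xi$, with $x>\mu_0$ and $\xi$ normal to $\mathcal M$.

If $\|\xi\|\le\tau\mu_0$, then $\mu_0u+\xi\in\mu_0\mathcal C_N$, so the distance is at most $x-\mu_0$. Otherwise $\|g\|^2\ge(1+\tau^2)\mu_0^2$, and this event contributes $o(1/\rho)$ to the mean squared distance. By (16), $\rho(1-\kappa_N)\le1+\ln\Gamma+o(1)$.

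*Lower bound.* Let $A$ minimize (3). By polar decomposition we may take it positive semidefinite. Put $\gamma^2=\|A\|_F^2/(2n)$. For large $\rho$, the upper bound implies
$$\gamma^2\le\ln\rho,\qquad\mathbb E\operatorname{dist}^2(g,A\mathcal C_N)\le\frac{n\ln\rho}{\rho}<1.$$
In particular, $A$ is invertible.

For $v\in\mathcal M$, put $\mu_v=1/\|A^{-1}v\|$ and $u_v=\mu_vA^{-1}v$. The body $A\mathcal C_N$ lies in the half-space $\langle\cdot,u_v\rangle\le\mu_v$, so
$$\operatorname{dist}(g,A\mathcal C_N)\ge(\langle g,u_v\rangle-\mu_v)_+.\tag{17}$$
The Gaussian tail now forces $\mu_v\ge(1-o(1))\mu$ uniformly in $v$.

Averaging $\mu_v^{-2}$ over $\mathcal M$ gives $\frac1n\operatorname{tr}(A/\mu)^{-2}\le1+o(1)$. Also $\frac1n\operatorname{tr}(A/\mu)^2\le1$. Since $\lambda+\lambda^{-1}\ge2$ with equality only at $\lambda=1$, and $n$ is fixed, we conclude that $A/\mu\to I$.

Thus $v\mapsto u_v$ tends to the identity in $C^2$, and $\mu_v=(1+o(1))\mu$. We can apply (16) to the surface $\{u_v\}$, with levels $\mu_v$. Together with (17), it gives
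$$\rho(1-\kappa_N)\ge\gamma^2+(1-o(1))\,\Gamma\operatorname*{avg}_{v\in\mathcal M}e^{-\mu_v^2/2}.$$
Finally, $1=\langle Av,A^{-1}v\rangle$ implies $\mu_v\le\|Av\|$, and the average of $\|Av\|^2$ is $2\gamma^2$. By Jensen's inequality, the average in the last display is at least $e^{-\gamma^2}$. Identity (15) gives $\rho(1-\kappa_N)\ge1+\ln\Gamma-o(1)$. ∎
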